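# Kernel density estimators for censored data: short proofs of two theorems of Mielniczuk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel density estimators built on the Kaplan–Meier estimator are studied at a point where the density of the uncensored observations is continuous and positive. The kernel is bounded and supported in $[-1,1]$, and the bandwidths satisfy the usual growth conditions. We give short proofs, under weaker assumptions, of both theorems of Mielniczuk (1985): (i) if the censoring density is locally bounded, the estimators are approximated almost surely by rescaled classical ones; (ii) the nearest neighbor estimator indexed by the number of uncensored observations is pointwise consistent in the mean, provided that it always uses at least two neighbors. We also determine when this proviso can be dropped, for a locally bounded censoring density.

*AMS subject classifications.* Primary 62G07; secondary 62N01, 60F15.

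*Key words and phrases.* Random censorship, Kaplan–Meier estimator, nearest neighbor bandwidth, maximal inequality, mean consistency.

## 1. INTRODUCTION

Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be two independent i.i.d. sequences of nonnegative random variables, with distribution functions $F,G$ and densities $f,g$. One observes
$$Z_i=\min(X_i,Y_i),\qquad \delta_i=[X_i\le Y_i]\qquad(i=1,\dots,n),$$
where $[A]$ is the indicator of $A$. Write $H$ for the distribution function of $Z_i$, and use a bar for survival functions, so that $\bar H=\bar F\bar G$. The Kaplan–Meier (K-M) estimator is given by
$$1-\hat F_n(u)=\prod_{i:\,Z_{(i)}\le u}\Big(\frac{n-i}{n-i+1}\Big)^{\delta_{(i)}}\qquad(u<Z_{(n)}),$$
with the remaining mass placed at $Z_{(n)}$. Here $\delta_{(i)}$ is the indicator attached to the order statistic $Z_{(i)}$.

Fix a point $x$ and a kernel $K$. For $b>0$ put
$$v_n(b)=\frac1b\int K\Big(\frac{x-y}{b}\Big)\,d\hat F_n(y),\qquad w_n(b)=\frac1{nb}\sum_{i=1}^n\delta_iK\Big(\frac{x-Z_i}{b}\Big).\tag{1.1}$$
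Thus $w_n$ is a classical kernel estimator of $\varphi=f\bar G$, the subdensity of the uncensored observations. Let $n_1=\sum_{i\le n}\delta_i$. Let $R_n$ and $R_n^*$ be the distances from $x$ to its $k(n)$th and $k(n_1)$th nearest uncensored observation. The estimators of $f(x)$ are
$$\hat f_n(x)=v_n(h(n)),\quad f_n(x)=v_n(R_n),\quad \hat f_n^*(x)=v_n(h(n_1)),\quad f_n^*(x)=v_n(R_n^*).\tag{1.2}$$
An estimator is set to $0$ when its bandwidth is undefined. Throughout we assume:

**(A)** $K$ is a probability density, bounded by $\kappa$ and vanishing outside $[-1,1]$. The function $\varphi$ is continuous at $x$ and $\varphi(x)>0$. The positive integers $k(n)$ and the positive numbers $h(n)$ satisfy $k(n)\to\infty$, $k(n)/n\to0$, $h(n)\to0$ and $nh(n)\to\infty$.

The estimator $\hat f_n$ is due to Földes, Rejtő and Winter (1981). Mielniczuk (1985; see also 1986) studied all four and proved two theorems. His Theorem 1 approximates $v_n$ by $w_n/\bar G(x)$. Its proof rests on the law of the iterated logarithm for the K-M estimator (Földes and Rejtő (1981)) and on strong consistency of classical density estimators. His Theorem 2 states that $E|f_n^*(x)-f(x)|\to0$. Its proof also uses the consistency and uniform integrability theorems of Moore and Yackel (1976, 1977), an inequality of Bjerve (1977), and a calculation with the joint law of $R_n^*$ and a rank.

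Representations for deterministic bandwidths were later obtained by Diehl and Stute (1988) and by Lo, Mack and Wang (1989). Schäfer (1985) and Weißbach (2004) gave simple consistency proofs for data-dependent bandwidths. We know of no other proof of the mean convergence theorem.

We derive both theorems from two inequalities, each valid for all small bandwidths at once. The first bounds the ratio $v_n/w_n$. The second is a union bound for a maximal function that dominates the nearest neighbor estimators. A random number of neighbors then causes no difficulty, and uniform integrability takes a few lines. Apart from textbook probability, we quote only the Dvoretzky–Kiefer–Wolfowitz inequality for ordinary samples.

The individual devices are classical. Comparing the K-M jumps near $x$ with $1/(n\bar G(x))$ is Mielniczuk's idea, and the product formula for the jumps goes back to Efron (1967). Taking logarithms and integrating by parts is standard, as in Breslow and Crowley (1974). Lemma 2 is a crude linear bound for an empirical distribution function; compare Shorack and Wellner (1978). The beta law and the conditioning in Section 3 are used as in Loftsgaarden and Quesenberry (1965) and Mack and Rosenblatt (1979). Our contribution is the shorter route and the weaker assumptions.

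Section 2 contains the two inequalities and the approximation theorem. Section 3 treats convergence in probability and the censoring-free variance. Section 4 treats convergence in the mean, including an exceptional case in which the original statement needs a correction.

## 2. COMPARISON WITH THE CLASSICAL ESTIMATOR

Put $p=P(\delta_1=1)$, which is positive by (A). We discard the null event on which two observations are equidistant from $x$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the bandwidth.

Let $N_n(r)$ be the number of uncensored observations in $[x-r,x+r]$, and let $\mu(r)=\int_{x-r}^{x+r}\varphi$. By (A), $\mu(r)/r\to2\varphi(x)$ as $r\to0$. Since $\mu\le1$, there is an $L$ with
$$0<\mu(r)\le Lr\qquad\text{for all }r>0.$$
For each $r>0$ we have $N_n(r)/n\to\mu(r)>0$ a.s. Also $n_1\to\infty$ a.s. Hence, almost surely, the four bandwidths in (1.2) are eventually defined and tend to $0$.

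As $\varphi$ is positive near $x$, we may fix $\eta>0$ with $\theta=\bar H(x+\eta)>0$. For $d=0,1$ let $H^d(t)=P(Z_1\le t,\ \delta_1=d)$. Let $H_n^d$ and $H_n$ be the empirical versions of $H^d$ and $H$, and set
$$\Delta_n=\frac1n+\sup|H_n^0-H^0|+\sup|H_n^1-H^1|,\qquad D_n=\{\Delta_n\le\theta/2\}.$$
Dvoretzky, Kiefer and Wolfowitz (1956) showed that the empirical distribution function of $n$ i.i.d. variables differs from the true one by more than $s$ in the supremum norm with probability at most $Ce^{-2ns^2}$. Apply this to the variables equal to $Z_i$ if $\delta_i=d$ and to $+\infty$ otherwise. With the Borel–Cantelli lemma, this gives
$$P(D_n^c)\le Ce^{-cn},\qquad \Delta_n=O_P(n^{-1/2}),\qquad \Delta_n=O\big((\log n/n)^{1/2}\big)\ \text{a.s.}\tag{2.1}$$

**Lemma 1.** *Let $\gamma_n(b)=4\theta^{-2}\{\Delta_n+G(x+b)-G(x-b)\}$. On $D_n$, for all $0<b\le\eta$, we have $\gamma_n(b)\le6\theta^{-2}$ and*
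$$e^{-\gamma_n(b)}w_n(b)\le\bar G(x)\,v_n(b)\le e^{\gamma_n(b)}w_n(b).\tag{2.2}$$

*Proof.* The bound on $\gamma_n$ is clear. On $D_n$ we have $\bar H_n\ge\theta/2$ on $[0,x+\eta]$. In particular $Z_{(n)}>x+\eta$, so only uncensored observations carry K-M mass in $[x-b,x+b]$. Let $z=Z_{(i)}$ be one of them and let $a$ be its mass. Then
$$a=\frac1{n-i+1}\prod_{j<i}\Big(\frac{n-j}{n-j+1}\Big)^{\delta_{(j)}},\qquad\text{while}\qquad\frac1n=\frac1{n-i+1}\prod_{j<i}\frac{n-j}{n-j+1}.$$
Divide, take logarithms and use $n-j=n\bar H_n(Z_{(j)})$ to obtain
$$\log(na)=\int_0^z n\log\Big(1+\frac1{n\bar H_n}\Big)\,dH_n^0.\tag{2.3}$$
On the other hand, $dH^0=\bar F\,dG$ gives $-\log\bar G(z)=\int_0^z dH^0/\bar H$.

The integrand in (2.3) differs from $1/\bar H$ by at most
$$\frac1{2n\bar H_n^2}+\frac{|\bar H_n-\bar H|}{\bar H_n\bar H}\le\frac{2\Delta_n}{\theta^2}.$$
Since $1/\bar H$ is nondecreasing and at most $1/\theta$ on $[0,z]$, integration by parts gives $\big|\int_0^z d(H_n^0-H^0)/\bar H\big|\le2\Delta_n/\theta$. Therefore $|\log(na\bar G(z))|\le4\Delta_n/\theta^2$.

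Finally, $|\log\bar G(z)-\log\bar G(x)|\le\{G(x+b)-G(x-b)\}/\theta$. So $na\bar G(x)$ lies between $e^{-\gamma_n(b)}$ and $e^{\gamma_n(b)}$. Multiply by $K((x-z)/b)/(nb)\ge0$ and sum over $z$. ∎

For an integer $q\ge1$ define, with $\sup\emptyset=0$,
$$M_{n,q}=\sup\Big\{\frac{N_n(r)}{nr}:\ r>0,\ N_n(r)\ge q\Big\}.$$

**Lemma 2.** *For all $t>0$, $P(M_{n,q}>t)\le(2eL/t)^q$. Consequently,*
$$\sup_n EM_{n,2}^{3/2}<\infty\qquad\text{and}\qquad M_{n,5}=O\big((\log n)^{1/4}\big)\ \text{a.s.}$$

*Proof.* We may assume $t\ge2eL$. If $M_{n,q}>t$, then $N_n(k/(nt))\ge k$ for some integer $k\ge q$. Hence
$$P(M_{n,q}>t)\le\sum_{k\ge q}\binom nk\Big(\frac{Lk}{nt}\Big)^k\le\sum_{k\ge q}\Big(\frac{eL}t\Big)^k\le\Big(\frac{2eL}t\Big)^q.$$
For $q=2$, integrating this tail gives the moment bound. For $q=5$, the Borel–Cantelli lemma gives $M_{2^j,5}\le j^{1/4}$ for all large $j$, a.s. Since $nM_{n,5}$ is nondecreasing in $n$, we have $M_{n,5}\le2M_{2^j,5}$ for $2^{j-1}<n\le2^j$. ∎

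**Theorem 1.** *Assume (A), and let $g$ be bounded near $x$. Then, almost surely,*
$$\text{(i)}\qquad f_n(x)-\frac{w_n(R_n)}{\bar G(x)}=O\Big(\frac{(\log n)^{3/4}}{n^{1/2}}+\frac{k(n)}n\Big),$$
$$\text{(ii)}\qquad\hat f_n(x)-\frac{w_n(h(n))}{\bar G(x)}=O\Big(\frac{(\log n)^{3/4}}{n^{1/2}}+h(n)\Big).$$
*The same holds for $f_n^*$ and $\hat f_n^*$, with $R_n^*,k(n_1),h(n_1)$ in place of $R_n,k(n),h(n)$.*

*Proof.* Let $b$ be any of the four bandwidths. Almost surely, $D_n$ occurs and $b\le\eta$ for all large $n$. We have $\gamma_n(b)\le C(\Delta_n+b)$ and $w_n(b)\le\kappa N_n(b)/(nb)$, so Lemma 1 yields
$$\Big|v_n(b)-\frac{w_n(b)}{\bar G(x)}\Big|\le C\Delta_n\frac{N_n(b)}{nb}+C\,\frac{N_n(b)}n.\tag{2.4}$$
For large $n$, either $N_n(b)\ge5$ (nearest neighbor bandwidths) or $nb\ge4$ (the other two). In both cases $N_n(b)/(nb)\le M_{n,5}+1$. By (2.1) and Lemma 2, the first term of (2.4) is $O((\log n)^{3/4}n^{-1/2})$.

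In the second term, $N_n(b)$ equals $k(n)$ or $k(n_1)$ for the nearest neighbor bandwidths. For the other two, $N_n(b)/n\le Lb+2\Delta_n$. ∎

**Remark.** Theorem 1 of Mielniczuk (1985) has $O(\log n)$ in (i) and $o(\log n)$ in (ii) in place of $O((\log n)^{3/4})$. It also assumes that $g$ is continuous at $x$ and that $k(n)$, respectively $nh(n)$, grows faster than $\log\log n$. The auxiliary radius $\bar R(n)$ in that statement equals $R_n$ as soon as $R_n<1$. So the original theorem is contained in the one above.

## 3. ASYMPTOTIC PROPERTIES OF THE NEAREST NEIGHBOR ESTIMATORS

In this section $(R,k)$ stands for either $(R_n,k(n))$ or $(R_n^*,k(n_1))$.

**Lemma 3.** *Under (A), $f_n(x)$ and $f_n^*(x)$ converge to $f(x)$ in probability.*

*Proof.* Since $\gamma_n(R)\to0$ a.s., by Lemma 1 it suffices to show that $w_n(R)\to\varphi(x)$ in probability. Condition on the whole sequence $(\delta_i)$, for which we may assume $n_1/n\to p$. Then $n_1$ and $k$ are nonrandom, $k\to\infty$, and the uncensored observations are i.i.d. with density $\varphi/p$. Put
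$$B=\frac{\mu(R)}p,\qquad V=\frac1k\sum_{i=1}^n\delta_iK\Big(\frac{x-Z_i}R\Big).$$
Then
$$\frac{w_n(R)}{\varphi(x)}=\frac{n_1}{np}\cdot\frac{\mu(R)}{2R\varphi(x)}\cdot\frac k{n_1B}\cdot2V.\tag{3.1}$$
The first two factors tend to $1$. The variable $B$ is the $k$th order statistic of $n_1$ independent uniform variables. It has mean $k/(n_1+1)$ and variance at most $k/(n_1+1)^2$, so the third factor tends to $1$ in probability.

Given $R$, the $k-1$ nearer uncensored observations, taken in random order, are i.i.d. The corresponding values $(x-Z_i)/R$ have density $R\varphi(x-Ru)/\mu(R)$ on $[-1,1]$, which tends uniformly to $1/2$ as $R\to0$. The $k$th neighbor contributes at most $\kappa/k$ to $V$. Hence the conditional mean of $V$ tends to $1/2$, and its conditional variance is $O(1/k)$. So $2V\to1$ in probability. Dominated convergence removes the conditioning. ∎

The same factorization gives Mielniczuk's censoring-free variance. This result is not needed in Section 4.

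**Corollary.** *Assume (A) and $k(n)=o(n^{2/3})$. Suppose that $g$ is bounded near $x$ and that $|\varphi(y)-\varphi(x)|\le C|y-x|$ for $y$ near $x$. Then $k(n)^{1/2}(f_n(x)-f(x))$ and $k(n_1)^{1/2}(f_n^*(x)-f(x))$ converge in law to $N\big(0,\,2f(x)^2\int K^2\big)$.*

*Proof.* The preceding proof shows that $R=O_P(k/n)$. Thus $R$, $\Delta_n$ and $n_1/n-p$ are all $o_P(k^{-1/2})$. It follows that $e^{\pm\gamma_n(R)}$ and the first two factors of (3.1) are $1+o_P(k^{-1/2})$.

Given $(\delta_i)$, the variable $B$ is distributed as the ratio of the $k$th to the $(n_1+1)$th partial sum of independent standard exponentials. Hence $k^{1/2}(k/(n_1B)-1)$ tends in law to $N(0,1)$.

Given also $R$, the $k-1$ i.i.d. bounded summands of $kV$ have mean $\frac12+O(R)$ and variance tending to $\frac12\int K^2-\frac14$. So $k^{1/2}(2V-1)$ has conditional limit law $N(0,2\int K^2-1)$. Since $B$ is a function of $R$, the two limits are independent, and their variances add up to $2\int K^2$. ∎

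## 4. CONVERGENCE IN THE MEAN AT A POINT

**Theorem 2.** *Assume (A).*

*(i) If $k(m)\ge2$ for every $m$, then*
$$E|f_n^*(x)-f(x)|\to0.\tag{4.1}$$

*(ii) Suppose that $k(m)=1$ for some $m\ge1$ and that $g$ is bounded near $x$. Then (4.1) holds if $p=1$ or $K(1)=K(-1)=0$. In all other cases $Ef_n^*(x)=\infty$ for every $n\ge m$.*

*Proof of (i).* Put $\xi_n=f_n^*(x)[k(n_1)\ge2]$. We show that $E|\xi_n-f(x)|\to0$ under (A) alone. Unless $\xi_n=0$, the radius $R=R_n^*$ is defined and
$$\frac{k(n_1)}{nR}\le M_{n,2}.$$
Since $\hat F_n$ has total mass one, $\xi_n\le\kappa/R$. This is at most $\kappa nM_{n,2}$ in all cases, and at most $\kappa/\eta$ if $R>\eta$. If $R\le\eta$ and $D_n$ occurs, Lemma 1 gives $\xi_n\le Cw_n(R)\le C\kappa M_{n,2}$. Therefore
$$\xi_n[D_n]\le C(1+M_{n,2}),\qquad \xi_n[D_n^c]\le\kappa nM_{n,2}[D_n^c].\tag{4.2}$$
By Lemma 2, $\xi_n[D_n]$ is bounded in $L^{3/2}$, hence uniformly integrable. By Lemma 3 it tends to $f(x)$ in probability, and so in $L^1$. By Hölder's inequality and (2.1),
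$$E\,\xi_n[D_n^c]\le Cn\,P(D_n^c)^{1/3}\to0.\qquad∎$$

*Proof of (ii).* Only the event $J_n=\{k(n_1)=1\}$ remains to be examined. If $p=1$, it is null for large $n$. So let $p<1$.

Suppose $K(\pm1)=0$. On $J_n$ the uncensored observations contribute nothing. Thus $f_n^*(x)\le\kappa/R$, and $f_n^*(x)=0$ unless some censored observation lies within distance $R$ of $x$. Given the $\delta_i$ and the uncensored observations, the latter event has probability at most
$$\frac{n\{G(x+R)-G(x-R)\}}{1-p}\le CnR.$$
Hence $E f_n^*(x)[J_n]\le CnP(J_n)$. This tends to $0$, because on $J_n$ the binomial variable $n_1$ is at most the constant $\max\{j:k(j)=1\}$.

Suppose instead that $K(1)>0$; the case $K(-1)>0$ is symmetric. For $n\ge m$ the event $\{n_1=m\}$ has positive probability. Every uncensored observation has K-M mass at least $1/n$, by the product formulas in the proof of Lemma 1. So on this event $f_n^*(x)\ge K(1)/(nR)$ whenever the nearest uncensored observation lies to the left of $x$. Given $n_1=m$, the corresponding subdensity of $R$ is
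$$\frac mp\,\varphi(x-r)\Big(1-\frac{\mu(r)}p\Big)^{m-1}.$$
It has a positive limit as $r\to0$, and $\int_0 dr/r$ diverges. Hence $Ef_n^*(x)=\infty$. ∎

**Remark.** Theorem 2 of Mielniczuk (1985) asserts (4.1) under (A) and the following further assumptions:

- $f$ is bounded and $g$ is continuous at $x$;
- $K(su)\ge K(u)$ for $0\le s\le1$;
- $\sum_n e^{-sk(n)}<\infty$ for every $s>0$;
- $k(n)\log n/n\to0$.

Part (i) needs none of these. The original statement does not exclude $k(m)=1$, and part (ii) shows that it can then fail, for example when $k(1)=1$, $p<1$ and $K=\frac12$ on the closed interval $[-1,1]$. The two parts together prove it in every case in which it is true. In the remaining cases, the proof of (i) shows that it becomes true once $f_n^*(x)$ is set to $0$ on $\{k(n_1)=1\}$.
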